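\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\T}{\ten{T}}
\newcommand{\X}{\ten{X}}
\newcommand{\Xh}{\hat{\ten{X}}}
\newcommand{\W}{\ten{W}}
\newcommand{\Z}{\ten{Z}}
\newcommand{\E}{\ten{E}}
\newcommand{\G}{\ten{G}}
\newcommand{\N}{\ten{N}}
\newcommand{\St}{\ten{S}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\Id}{\mathscr{I}}
\newcommand{\Pp}{\mathscr{P}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\Hone}{\mathscr{H}_{r_1}}
\newcommand{\HST}{\mathscr{H}^{\mathrm{ST}}_{\mathbf r}}
\newcommand{\mbf}{\mathbf}
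\newcommand{\nm}[1]{\|#1\|_F}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Recovery Guarantee for Single-Mode Quasi
Riemannian Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the Single Mode Quasi Riemannian Gradient Descent
(SM-QRGD) algorithm of Zhang, Zhu and Zhang for low-rank tensor recovery. We
give a short, self-contained proof of its linear convergence under the
first-mode restricted isometry property. One inequality covers the
initialization, the constant step size and the normalized step size, and no
perturbation bound for singular subspaces is needed. The proof yields the
original theorems with their stated constants. It also relaxes the required
order of the isometry constant from $1/(\sqrt d\sqrt{r_1}\kappa_1)$ to
$1/(\sqrt d+\sqrt{r_1}\kappa_1)$, where $d$ is the order of the tensor and
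$r_1,\kappa_1$ are the rank and condition number of its first unfolding.
\end{abstract}

\noindent\textbf{Key words.} low-rank tensor recovery, Riemannian gradient
descent, iterative hard thresholding, restricted isometry property

\section{Introduction}
Tensors of low multilinear rank are a standard model for multiway data, and
they can be determined from far fewer measurements than they have entries. Let
$\T\in\mathbb R^{n_1\times\cdots\times n_d}$ be a nonzero tensor of
multilinear rank $\mbf r=(r_1,\dots,r_d)$, and let
$\mbf y=\A(\T)\in\mathbb R^m$ for a linear operator $\A$. The tensor recovery
problem asks to find $\T$ through the program
\begin{equation}\label{eq:model}
\min_{\X}\ \tfrac12\|\A(\X)-\mbf y\|_2^2
\qquad\text{s.t.}\quad \operatorname{rank}_T(\X)=\mbf r .
\end{equation}

Two families of methods for \eqref{eq:model} are relevant here. Iterative hard
thresholding (IHT) follows each gradient step by a truncated high-order singular
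value decomposition \cite{RSS} or by its sequential version, ST-HOSVD
\cite{GF,VVM}. Riemannian gradient descent (RGD) projects onto a tangent space
before it truncates. Its analysis under the restricted isometry property (RIP)
is due to Wei, Cai, Chan and Leung \cite{WCCL} for matrices; see
\cite{CMWX,ZhouZhang} for Tucker tensors. The SM-QRGD algorithm of Zhang, Zhu
and Zhang \cite{ZZZ} combines ST-HOSVD with the matrix tangent space of the
first mode. Their main result \cite[Theorems 3.4 and 3.5]{ZZZ} is linear
convergence to $\T$ for two choices of step size. Their proof, the only one we
know, adapts that of \cite{WCCL}. It splits the error of a step into three
terms, uses perturbation bounds for singular subspaces, and treats the initial
point and the first step by separate arguments.

In this work, we prove a stronger theorem from a single estimate for the error
after a projected and truncated gradient step (Lemma \ref{lem:step}). We test
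the step against the new error, which has low rank whether or not a projection
was applied. The RIP is then needed only once, on a subspace of dimension at
most two, and the initialization becomes an ordinary step taken from the
origin.

The tools have precedents. Testing against the new error by expanding a square
is the device of Foucart \cite{Foucart} for sparse IHT; here it is carried
through a tangent space projection. The quadratic bound on the normal component
of $\T$, and the induction that absorbs it, are from \cite{WCCL}. We obtain that
bound from a pseudoinverse identity, and a term of the same form occurs in the
second-order expansion of the truncated SVD \cite{VCR}. Lemma \ref{lem:st} is a
form of the quasi-optimality of ST-HOSVD \cite{VVM}. All of these steps are
proved below. Beyond elementary linear algebra, the proof quotes only the
Eckart--Young theorem.

\textbf{Organizations.}
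Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} states the
algorithm and the theorems and compares the two proofs. Section \ref{sec:ex}
gives two examples on sharpness, which the proof does not use. Section
\ref{sec:concl} concludes, and Section \ref{sec:proof} contains the complete
proof.

\section{Preliminary}\label{sec:prelim}
\subsection{Notations and Tensor Operations}
Tensors carry the entrywise inner product and its norm $\nm{\cdot}$. The
mode-$i$ unfolding $\M_i(\Z)$ is the $n_i\times\prod_{j\ne i}n_j$ matrix whose
columns are the mode-$i$ fibers of $\Z$. Its rank is the \emph{mode-$i$ rank}
of $\Z$, and these $d$ ranks form the multilinear rank
$\operatorname{rank}_T(\Z)$. The mode-$i$ product is defined by
$\M_i(\Z\times_i\mbf B)=\mbf B\M_i(\Z)$. Products along different modes
commute, and a mode product increases none of the $d$ ranks. For the target
tensor we write
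\[
\mbf T=\M_1(\T),\qquad \sigma=\sigma_{r_1}(\mbf T),\qquad
\kappa_1=\sigma_1(\mbf T)/\sigma,\qquad
\mu=\sqrt{r_1}\,\kappa_1,\qquad c=\sqrt{d-1}+1 .
\]
Thus $c,\mu\ge1$ and $\nm{\T}\le\mu\sigma$. The pseudoinverse $\mbf T^\dagger$
satisfies $\mbf T\mbf T^\dagger\mbf T=\mbf T$ and
$\|\mbf T^\dagger\|_2=1/\sigma$.

\subsection{Related Algorithms}\label{sec:st}
The mode-$i$ truncation of $\Z$ is $\Z\times_i\mbf U_i\mbf U_i^T$, where
$\mbf U_i$ consists of $r_i$ leading left singular vectors of $\M_i(\Z)$. The
Eckart--Young theorem says that it is a nearest tensor to $\Z$ among those of
mode-$i$ rank at most $r_i$.

ST-HOSVD \cite{VVM} truncates a tensor $\W$ in the modes $1,\dots,d$ in turn,
each truncation acting on the output of the previous one. (Implementations
store this output in the bases $\mbf U_i$, which does not change the left
singular vectors in later modes.) After $i$ truncations the tensor is
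$\Q_i(\W)$, where
\[
\Q_i(\Z)=\Z\times_1\mbf U_1\mbf U_1^T\times_2\cdots\times_i\mbf U_i\mbf U_i^T .
\]
With the factors computed from $\W$ held fixed, $\Q_1,\dots,\Q_d$ are
orthogonal projectors with nested, decreasing ranges. The first and last outputs
are denoted by $\Hone(\W)=\Q_1(\W)$ and $\HST(\W)=\Q_d(\W)$.

\section{Algorithm and Main Results}\label{sec:main}
\subsection{The SM-QRGD Algorithm}
Algorithm \ref{alg} recalls the method of \cite{ZZZ}.

\begin{algorithm}[H]
\caption{SM-QRGD \cite{ZZZ}}\label{alg}
\begin{algorithmic}
\STATE $\W^0=\A^*(\mbf y)=\A^*\A(\T)$
\FOR{$k=0,1,2,\dots$}
\STATE $\Xh^k=\Hone(\W^k)$, \quad $\X^k=\HST(\W^k)$
\STATE $\G^k=\A^*\A(\T-\X^k)$
\STATE $\W^{k+1}=\Pp_k(\X^k+\alpha_k\G^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

To define $\Pp_k$, let $\M_1(\Xh^k)=\mbf U\mbf\Sigma\mbf V^T$ be the SVD
produced by the first truncation, so that $\mbf U$ and $\mbf V$ have $r_1$
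columns. Then $\Pp_k$ is the orthogonal projector onto the tensors whose first
unfolding has the form $\mbf U\mbf R^T+\mbf L\mbf V^T$. Equivalently,
\begin{equation}\label{eq:proj}
\M_1(\Z-\Pp_k(\Z))=(\mbf I-\mbf U\mbf U^T)\,\M_1(\Z)\,(\mbf I-\mbf V\mbf V^T).
\end{equation}
The \emph{constant step size} is $\alpha_k=1$. The \emph{normalized step size}
is
\begin{equation}\label{eq:normalized}
\alpha_k=\nm{\Pp_k(\G^k)}^2\big/\|\A\Pp_k(\G^k)\|_2^2 .
\end{equation}
If $\Pp_k(\G^k)=0$, the step size has no effect and we set $\alpha_k=1$.

\subsection{Convergence and Recovery Guarantee}
\begin{definition}[First-mode RIP \cite{ZZZ}]
The operator $\A$ has the first-mode RIP of rank $s$ with constant
$R_s\in[0,1)$ if every $\Z$ of mode-$1$ rank at most $s$ satisfies
\begin{equation}\label{eq:rip}
(1-R_s)\nm{\Z}^2\le\|\A(\Z)\|_2^2\le(1+R_s)\nm{\Z}^2 .
\end{equation}
\end{definition}

We assume this property for $s=3r_1$ and write $\delta=R_{3r_1}$.

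\begin{theorem}[Recovery guarantee for a range of step sizes]\label{thm:main}
Suppose that
\[
q:=5\delta(c+2\mu)=5R_{3r_1}\big(\sqrt{d-1}+1+2\sqrt{r_1}\kappa_1\big)<1
\]
and that $1-\delta\le1/\alpha_k\le1+\delta$ for all $k$. Then the iterates of
Algorithm \ref{alg} obey
\[
\nm{\X^k-\T}\le q^{k+1}\nm{\T},\qquad k\ge0 .
\]
\end{theorem}

The two theorems of Zhang, Zhu and Zhang are special cases.

\begin{theorem}[{Recovery guarantees of \cite[Theorems 3.4 and 3.5]{ZZZ}}]
\label{thm:zzz}
Let
\[
\gamma_1=\delta\Big(8\mu\big(c(\delta+2)+\delta\big)+\sqrt d+3\Big),\qquad
\gamma_2=\frac{2\delta}{1-\delta}\Big(4\mu(2c+\delta)+\sqrt d+2\Big).
\]
\begin{itemize}
\item[(i)] If $\gamma_1<1$, then the constant step size gives, for all $k\ge0$,
\[
\nm{\X^{k+1}-\T}\le(\sqrt d+1)\big(\tfrac52\sqrt{d-1}+3\big)\gamma_1^k\nm{\T}.
\]
The hypothesis holds if
$\delta<\min\big(\frac12,\,[(20\sqrt{d-1}+24)\mu+\sqrt d+3]^{-1}\big)$.
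\item[(ii)] If $\gamma_2<1$, then the normalized step size gives, for all
$k\ge0$,
\[
\nm{\X^{k+1}-\T}\le(\sqrt d+1)\big(8\sqrt{d-1}+10\big)\gamma_2^k\nm{\T}.
\]
The hypothesis holds if
$\delta<\min\big(\frac12,\,[(32\sqrt{d-1}+40)\mu+4\sqrt d+8]^{-1}\big)$.
\end{itemize}
\end{theorem}

\begin{remark}
The rates $\gamma_1,\gamma_2$ contain the product of $c$ and $\mu$, whereas $q$
is additive in them. Let $n_i=n$, $r_i=r$ and $d\ge2$. A normalized Gaussian
operator has $R_{3r}\le\varepsilon$ with high probability once
$m\gtrsim\varepsilon^{-2}rn^{d-1}$ \cite{CP}. Theorem \ref{thm:main} therefore
applies when $m\gtrsim(d+r\kappa_1^2)\,rn^{d-1}$, compared with
$m\gtrsim dr^2\kappa_1^2n^{d-1}$ in \cite[Remark 3.6]{ZZZ}.
\end{remark}

\subsection{Comparison of the Proofs}
Table \ref{tab} shows what replaces each part of the original argument.

\begin{table}[H]
\small\centering
\begin{tabular}{p{0.18\linewidth}p{0.42\linewidth}p{0.30\linewidth}}
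\hline\hline
Task & Proof in \cite{ZZZ} & This paper\\
\hline
General step & three-term splitting, two operator norm bounds and a quoted
near-orthogonality lemma & one quadratic form (Lemma \ref{lem:step})\\
Initial point & separate lemma with an auxiliary subspace and a third operator
norm bound & the case $\X=0$, $\Pp=\Id$ of Lemma \ref{lem:step}\\
First step & separate estimate for each step size & not needed\\
Normal component & quoted perturbation bounds for singular subspaces and a
further lemma & $\mbf T=\mbf T\mbf T^\dagger\mbf T$\\
ST-HOSVD & quoted error bounds and a lemma relating $\W^k$, $\Xh^k$ and $\X^k$
& one inequality (Lemma \ref{lem:st})\\
Two step sizes & two inductions & one induction\\
\hline
\end{tabular}
\caption{Ingredients of the two convergence proofs.}\label{tab}
\end{table}

\section{Examples}\label{sec:ex}
In this section, we show that for the constant step size neither $\mu$ nor $c$
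in Theorem \ref{thm:main} can be replaced by a quantity of smaller order. Let
$\tau=\nm{\T}$ and $0<\varepsilon<1$, and let $\N$ be a unit tensor orthogonal
to $\T$. Choose $\A$, with $m=\prod_in_i$, so that
\[
\A^*\A(\Z)=\Z+\tfrac{\varepsilon}{\tau}
\big(\langle\Z,\T\rangle\N+\langle\Z,\N\rangle\T\big).
\]
The eigenvalues of this operator are $1$ and $1\pm\varepsilon$, so
\eqref{eq:rip} holds with constant $\varepsilon$ for every rank. Moreover
$\W^0=\T+\varepsilon\tau\N$ and
\begin{equation}\label{eq:ab}
\X^k+\G^k=a'\T+b'\N,\qquad
a'=1-\tfrac\varepsilon\tau\langle\X^k,\N\rangle,\quad
b'=\tfrac\varepsilon\tau\langle\T-\X^k,\T\rangle .
\end{equation}

\textbf{Dependence on the rank and condition number.}
Let $d=2$, $r_1\ge2$ and $\kappa_1>1$. (For larger $d$, append modes of size
one.) Take the following matrices of size $r_1+1$:
\[
\T=\diag(\kappa_1,\dots,\kappa_1,1,0),\quad
\St=\diag(\kappa_1,\dots,\kappa_1,0,0),\quad
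\N=\diag(0,\dots,0,1).
\]
For $\varepsilon=\sqrt2/\mu$ we have $\varepsilon\tau>1$, so
$\X^0=\St+\varepsilon\tau\N$. Suppose that $\X^k=a\St+b\N$ with $0<a\le1$ and
$0<b<\tau$. Then $a',b'$ in \eqref{eq:ab} satisfy the same bounds, and $\Pp_k$
deletes the $(r_1,r_1)$ entry, so $\X^{k+1}=a'\St+b'\N$. Hence
$\nm{\X^k-\T}\ge1$ for all $k$.

\textbf{Dependence on the order.}
This example is in the spirit of the worst cases for ST-HOSVD found by Fahrbach
and Ghadiri \cite{FG}. Let $d\ge7$ and consider tensors of size
$1\times3\times\cdots\times3$, for which $\mu=1$ and $\Pp_k=\Id$. Let $\St_i$
be the standard basis tensor whose $i$-th index is $2$ and whose other indices
are $1$, and let $\N$ be the one with index $(1,3,\dots,3)$. Set
\[
\T=\St_2+\dots+\St_{d-1}+2\St_d,\qquad \mbf r=(1,2,\dots,2),\qquad
\varepsilon=2/\tau=2/\sqrt{d+2}.
\]
Suppose that $\W^k=a\T+b\N$ with $0<a\le1<b\le2$, as is the case for $k=0$.
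When ST-HOSVD reaches a mode $i$ with $2\le i<d$, the three rows of the
unfolding are orthogonal with norms $a\sqrt{d-i+3}$, $a$ and $b$, so $a\St_i$ is
discarded. The last truncation changes nothing, and $\X^k=2a\St_d+b\N$. By
\eqref{eq:ab}, $a'=1-2b/(d+2)$ and $b'=2-8a/(d+2)$ satisfy the same bounds as
$a,b$. Hence $\nm{\X^k-\T}\ge\sqrt{d-2}$ for all $k$.

Both examples concern what the RIP alone implies. For Gaussian matrix sensing,
decoupling arguments give Riemannian methods a better dependence on the rank;
see \cite{WCXY} and the references there.

\section{Conclusion}\label{sec:concl}
We derived the recovery guarantees of SM-QRGD from one estimate for a truncated
gradient step, which applies to the initialization and to every later iteration
with either step size. The resulting condition on the isometry constant is
weaker than the original one. For the constant step size, each of its two terms
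has the best possible order.

\section{Appendix: Proofs of Main Results}\label{sec:proof}
\subsection{Useful Lemmas}

\begin{lemma}[One truncated step]\label{lem:step}
Let $\delta\le1/5$ and $1-\delta\le1/\alpha\le1+\delta$. For a tensor $\X$ and
an orthogonal projector $\Pp$, put
\[
\W=\Pp\big(\X+\alpha\A^*\A(\T-\X)\big),\qquad \E=\Hone(\W)-\T .
\]
If every tensor in $\mathbb S=\operatorname{span}\{\X-\T,\ \Pp(\E)\}$ has
mode-$1$ rank at most $3r_1$, then
\[
\nm{\E}\le5\delta\nm{\X-\T}+2\nm{\T-\Pp(\T)} .
\]
\end{lemma}

\begin{proof}
Let $\mathscr B=\Id-\alpha\A^*\A$, so that
$\W-\T=\Pp\mathscr B(\X-\T)-(\T-\Pp(\T))$. By Eckart--Young, $\Hone(\W)$ is at
least as close to $\W$ as $\T$ is, that is, $\nm{\E-(\W-\T)}\le\nm{\W-\T}$.
Squaring and expanding gives
\begin{equation}\label{eq:square}
\nm{\E}^2\le2\langle\W-\T,\E\rangle
=2\langle\mathscr B(\X-\T),\Pp(\E)\rangle-2\langle\T-\Pp(\T),\E\rangle .
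\end{equation}
For a unit tensor $\Z\in\mathbb S$, both $1/\alpha$ and $\|\A(\Z)\|_2^2$ lie in
$[1-\delta,1+\delta]$. Since $\alpha\le5/4$,
\[
|\langle\mathscr B(\Z),\Z\rangle|
=\alpha\,\big|1/\alpha-\|\A(\Z)\|_2^2\big|\le\tfrac52\delta .
\]
The norm of a symmetric bilinear form on $\mathbb S$ is the maximum modulus of
its quadratic form on unit vectors. So the first term on the right of
\eqref{eq:square} is at most $5\delta\nm{\X-\T}\nm{\E}$. Apply the
Cauchy--Schwarz inequality to the second term and cancel $\nm{\E}$.
\end{proof}

\begin{lemma}[The remaining modes]\label{lem:st}
If $\Xh=\Hone(\W)$ and $\X=\HST(\W)$, then $\nm{\X-\T}\le c\,\nm{\Xh-\T}$.
\end{lemma}

\begin{proof}
Let $\Q_i$ be the projectors of Section \ref{sec:st}, so that
$\Q_i(\Xh)=\Q_i(\W)$. For $i\ge2$, the tensor $\Q_i(\Xh)$ is the mode-$i$
truncation of $\Q_{i-1}(\Xh)$, and $\Q_{i-1}(\T)$ has mode-$i$ rank at most
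$r_i$. By Eckart--Young,
\[
\nm{\Q_{i-1}(\Xh)-\Q_i(\Xh)}\le\nm{\Q_{i-1}(\Xh)-\Q_{i-1}(\T)}\le\nm{\Xh-\T}.
\]
The $d-1$ differences on the left sum to $\Xh-\X$, and they are orthogonal
because the projectors are nested. Hence $\nm{\Xh-\X}\le\sqrt{d-1}\,\nm{\Xh-\T}$,
and the triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Write $e_k=\nm{\Xh^k-\T}$, and note that $q<1$ forces $\delta<1/5$. First apply
Lemma \ref{lem:step} with $\X=0$, $\Pp=\Id$ and $\alpha=1$. The tensors in
$\mathbb S=\operatorname{span}\{\T,\Xh^0\}$ have mode-$1$ rank at most $2r_1$,
so
\begin{equation}\label{eq:init}
e_0\le5\delta\nm{\T}\le5\delta\mu\sigma .
\end{equation}

Next apply it with $\X=\X^k$, $\Pp=\Pp_k$ and $\alpha=\alpha_k$. The columns of
$\M_1(\X^k)$ lie in the range of the first ST-HOSVD factor $\mbf U$. Every
tensor in $\mathbb S$ therefore has a first unfolding of the form
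$\mbf U\mbf R^T+\mbf L\mbf V^T+t\mbf T$, whose rank is at most $3r_1$. Together
with Lemma \ref{lem:st}, this gives
\begin{equation}\label{eq:rec}
e_{k+1}\le5\delta c\,e_k+2\nm{\T-\Pp_k(\T)} .
\end{equation}
The matrix $\hat{\mbf X}=\M_1(\Xh^k)$ is annihilated by $\mbf I-\mbf U\mbf U^T$
on the left and by $\mbf I-\mbf V\mbf V^T$ on the right. By \eqref{eq:proj} and
$\mbf T=\mbf T\mbf T^\dagger\mbf T$,
\begin{equation}\label{eq:normal}
\nm{\T-\Pp_k(\T)}
=\nm{(\mbf I-\mbf U\mbf U^T)(\mbf T-\hat{\mbf X})\,\mbf T^\dagger\,
(\mbf T-\hat{\mbf X})(\mbf I-\mbf V\mbf V^T)}\le e_k^2/\sigma .
\end{equation}
If $e_k\le e_0$, then \eqref{eq:init}--\eqref{eq:normal} yield
$e_{k+1}\le(5\delta c+10\delta\mu)e_k=qe_k$. By induction, $e_k\le q^ke_0$ for
all $k$. Lemma \ref{lem:st} and \eqref{eq:init} now give
$\nm{\X^k-\T}\le5\delta c\,q^k\nm{\T}\le q^{k+1}\nm{\T}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zzz}}
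\begin{proof}
Both step sizes satisfy $1-\delta\le1/\alpha_k\le1+\delta$. For
\eqref{eq:normalized} this is \eqref{eq:rip}, since $\Pp_k(\G^k)$ has mode-$1$
rank at most $2r_1$. Because $c,\mu\ge1$,
\[
q\le15\,\delta c\mu\le16\,\delta c\mu\le\gamma_j,\qquad j=1,2 .
\]
If $\gamma_j<1$, Theorem \ref{thm:main} thus gives
$\nm{\X^{k+1}-\T}\le\gamma_j^{k+2}\nm{\T}$, which implies the stated bounds.
Finally, $\gamma_j$ is $\delta$ times an increasing function of $\delta$, whose
value at $\delta=1/2$ is the expression in square brackets in (i) or (ii). This
proves the two sufficient conditions.
\end{proof}

\end{document}
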